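\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\par\noindent\emph{Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Proof of the Criterion for Preservation of Commutation Relations in Open Two-Level Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state space model can describe a quantum device only if it maintains the commutation relations of its variables. For a bilinear quantum stochastic differential equation with real constant coefficients, driven by one boson field and started at the Pauli matrices, Duffaut Espinosa, Miao, Petersen, Ugrinovskii and James characterized this property by three matrix conditions. This paper gives a short proof of their theorem. The matrix elements of the error in the Pauli product rule obey a linear ordinary differential equation, whose forcing term is found from the vector triple product and the derivative of the determinant. Necessity and sufficiency are both read from that term. Preservation of the anticommutation relations follows at the same time, and the link with physical realizability is recovered by substitution.
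\end{abstract}

\section{Introduction}\label{sec:intro}

In coherent feedback control the controller is itself a quantum system, so a designer must know which state space models are compatible with quantum mechanics. For linear systems, the answer is the \emph{physical realizability} condition of \cite{JNP}. A two-level system obeys instead a bilinear quantum stochastic differential equation (QSDE). The main contribution of \cite{D12}, Theorem~2 there, is a necessary and sufficient condition for such an equation to preserve the Pauli commutation relations.

The proof in \cite{D12} expands the differential of the commutator entry by entry, vectorizes the result, and reduces it with identities for $9\times9$ Kronecker products. The expansion uses the Pauli product rule at the current time, so that for sufficiency one must also show that this rule propagates. The method was carried over to $n$-level systems in \cite{D13}, with commutation and anticommutation relations imposed together; see also \cite{D16}. Two general results offer other routes to sufficiency. A model built from a Hamiltonian and a coupling operator evolves by unitary conjugation and hence preserves products \cite[Section~3]{VP}. To use this, one needs the unitarity theorem of \cite{HP} and the computation of the Lindblad generator on the system variables. Alternatively, one can verify the structure equations of Evans and Hudson \cite{EH} and invoke the homomorphism theorem of \cite{Evans}.

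The purpose of this paper is to prove the theorem of \cite{D12} directly, with no vectorization, Lindblad generator, unitary evolution or homomorphism theorem, and with no appeal to the independence of the stochastic integrators. Apart from the existence of the solution, the only fact taken from quantum stochastic calculus is the It\^o formula. The idea of proving multiplicativity by showing that its error solves a homogeneous equation comes from the theory of quantum flows \cite{Evans,Par}, and testing against exponential vectors goes back to \cite{HP}. The simplification lies in the closed formula \eqref{eq:key} for the term that drives the error. It shows at a glance that the antisymmetric part of this term vanishes identically only when the whole term does.

Section~\ref{sec:systems} describes the model and states the It\^o formula. Section~\ref{sec:algebra} contains the one algebraic lemma required. Physical realizability, which the main proof does not use, is treated in Section~\ref{sec:PR}. The main theorem and its relation to realizability are proved in Section~\ref{sec:CCR}, and Section~\ref{sec:concl} concludes.

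\section{Open Two-Level Quantum Systems}\label{sec:systems}

Let $W$ and $W^\dagger$ be the annihilation and creation processes on the boson Fock space $\mathfrak F$ over $L^2[0,\infty)$, with quadratures $\bar W_1=W+W^\dagger$ and $\bar W_2=\ii(W^\dagger-W)$. The system variables $x=(x_1,x_2,x_3)^T$ act in $\C^2\otimes\mathfrak F$, and the model is
\begin{align}
dx&=(F_0+Fx)\,dt+G_1x\,d\bar W_1+G_2x\,d\bar W_2,\label{eq:sys}\\
d\bar Y_k&=H_kx\,dt+d\bar W_k,\qquad k=1,2,\label{eq:out}
\end{align}
with $F_0,H_1^T,H_2^T\in\R^3$ and $F,G_1,G_2\in\R^{3\times3}$. For a row or column $v$ of three numbers or operators, set
\[
\Theta(v)=\begin{pmatrix}0&v_3&-v_2\\-v_3&0&v_1\\v_2&-v_1&0\end{pmatrix}.
\]
The Pauli commutation relations $[x_j,x_k]=2\ii\sum_l\epsilon_{jkl}x_l$ then read
\begin{equation}\label{eq:CCR}
xx^T-(xx^T)^T=2\ii\,\Theta(x).
\end{equation}
They are the antisymmetric part of the \emph{product rule}
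\begin{equation}\label{eq:prod}
xx^T=I+\ii\,\Theta(x).
\end{equation}

As in \cite{D12}, the initial value may be taken to be the vector $\sigma$ of Pauli matrices. Only two of its properties are used: $x(0)$ satisfies \eqref{eq:prod}, and $I,x_1(0),x_2(0),x_3(0)$ are linearly independent. Both hold for any nonzero triple of self-adjoint operators on $\C^2$ satisfying \eqref{eq:CCR}. Indeed, commutators are traceless, so $x_j(0)=r_j^T\sigma$ with $r_j\in\R^3$. Then \eqref{eq:CCR} gives $r_1\times r_2=r_3$ and its cyclic permutations, which force the $r_j$ to be all zero or a right-handed orthonormal basis.

Fix two \emph{test vectors}
\[
\phi=u\otimes e(f),\qquad \psi=u'\otimes e(h),
\]
where $u,u'\in\C^2$ and $e(f),e(h)$ are the exponential vectors of locally bounded functions $f,h\in L^2[0,\infty)$. Such vectors span a dense subspace, on which the linear equation \eqref{eq:sys} is solved by Picard iteration \cite{Evans,Par}. The solution is not known in advance to be bounded. Hence $x_jx_k$ is understood, as usual, through the numbers $\ip{x_j\phi}{x_k\psi}$, the inner product being linear in its second argument.

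The quantum It\^o formula is used in the following form; see \cite[Section~4]{HP} or \cite[Section~25]{Par}. Put
\[
w_0=1,\qquad w_1=\bar f+h,\qquad w_2=\ii(\bar f-h).
\]
Let $dX=X_0\,dt+X_1\,d\bar W_1+X_2\,d\bar W_2$, with adapted integrands that are locally square integrable on each test vector, and let $Z$ be of the same form. Then $\ip{X\phi}{Z\psi}$ is locally absolutely continuous and, for almost every $t$,
\begin{align}
\frac{d}{dt}\ip{X\phi}{Z\psi}
={}&\sum_{k=0}^2w_k\bigl(\ip{X_k\phi}{Z\psi}+\ip{X\phi}{Z_k\psi}\bigr)\nonumber\\
&+\ip{(X_1+\ii X_2)\phi}{(Z_1+\ii Z_2)\psi}.\label{eq:ito}
\end{align}

\section{Notation and Algebraic Relations}\label{sec:algebra}

The map $\Theta$ is a linear bijection from vectors to antisymmetric matrices. For columns $a,b,v\in\C^3$, one has $\Theta(a)b=b\times a$ and $a^T\Theta(v)b=\det(a,b,v)$. The expansion of the vector triple product takes the two forms
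\begin{align}
\Theta(a)\Theta(b)^T&=(a^Tb)I-ba^T,\label{eq:triple1}\\
\Theta(a\times b)&=ab^T-ba^T.\label{eq:triple2}
\end{align}
Write $Q=G_1G_1^T+G_2G_2^T$ and, for $N\in\C^{3\times3}$,
\begin{align*}
\tau(N)&=\tfrac12\Tr(N)I-N,\\
\Gamma(N)&=(G_1-\ii G_2)N(G_1+\ii G_2)^T\\
&=\sum_{k=1}^2G_kNG_k^T+\ii\,(G_1NG_2^T-G_2NG_1^T).
\end{align*}
The linear map $\tau$ is injective, since $\Tr\tau(N)=\frac12\Tr N$.

\begin{lemma}\label{le:alg}
Let $v\in\C^3$.
\begin{enumerate}
\item For every $A\in\C^{3\times3}$,
\[
A\Theta(v)+\Theta(v)A^T-\Theta(Av)=\Theta\bigl(\tau(A+A^T)v\bigr).
\]
\item If $G_k=\Theta(g_k)$ for $k=1,2$ and $n=g_1\times g_2$, then $G_1G_2^T-G_2G_1^T=\Theta(n)$ and
\begin{align*}
\Gamma(I)&=Q+\ii\,\Theta(n),\\
\Gamma(\Theta(v))&=\Theta(\tau(Q)v)+\ii\,(nv^T+vn^T).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{pf}
Differentiating the determinant of the matrix $(I+sA^T)(a,b,v)$ at $s=0$ gives
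\begin{multline*}
\det(A^Ta,b,v)+\det(a,A^Tb,v)+\det(a,b,A^Tv)\\
=\Tr(A)\det(a,b,v).
\end{multline*}
As $a$ and $b$ are arbitrary, $A\Theta(v)+\Theta(v)A^T+\Theta(A^Tv)=\Tr(A)\Theta(v)$, which is (i).

For (ii), identity \eqref{eq:triple1} gives
\begin{align}
G_kG_l^T&=(g_k^Tg_l)I-g_lg_k^T,\label{eq:GG}\\
G_k\Theta(v)G_l^T&=(g_l^Tv)G_k+(g_k\times g_l)v^T.\label{eq:GVG}
\end{align}
The first two claims follow from \eqref{eq:GG} and \eqref{eq:triple2}. Also $\tau(G_kG_k^T)=g_kg_k^T$ by \eqref{eq:GG}, so the two terms \eqref{eq:GVG} with $k=l$ add up to $\Theta(\tau(Q)v)$. Finally, $G_1\Theta(v)G_2^T-G_2\Theta(v)G_1^T$ is twice the symmetric part of $G_1\Theta(v)G_2^T$, and so equals $nv^T+vn^T$ by \eqref{eq:GVG}.
\end{pf}

\section{Physical Realizability}\label{sec:PR}

The next definition is that of \cite{D12}. It lists the coefficients produced by a Hamiltonian $\alpha x$ and a coupling operator $\Lambda x$. The symbols $^\#$ and $^\dagger$ denote the entrywise conjugate and the conjugate transpose.

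\begin{definition}\label{de:PR}
System \eqref{eq:sys}--\eqref{eq:out} is \emph{physically realizable} if, for some $\alpha^T\in\R^3$ and $\Lambda^T\in\C^3$,
\begin{subequations}
\begin{align}
F_0&=-2\ii\,\Theta(\Lambda)\Lambda^\dagger,\label{eq:PRa}\\
F&=-2\Theta(\alpha)+\Lambda^\dagger\Lambda+\Lambda^T\Lambda^\#-2\Lambda\Lambda^\dagger I,\label{eq:PRb}\\
G_1&=\Theta\bigl(\ii(\Lambda^\#-\Lambda)\bigr),\quad G_2=-\Theta(\Lambda+\Lambda^\#),\label{eq:PRc}\\
H_1&=\Lambda+\Lambda^\#,\quad H_2=\ii(\Lambda^\#-\Lambda).\label{eq:PRd}
\end{align}
\end{subequations}
\end{definition}

\begin{theorem}\label{th:PR}
Physical realizability of \eqref{eq:sys}--\eqref{eq:out} is equivalent to the conditions
\begin{enumerate}
\item $F_0=H_1^T\times H_2^T$,
\item $G_1=\Theta(H_2)$ and $G_2=-\Theta(H_1)$,
\item $F+F^T+Q=0$.
\end{enumerate}
When they hold, $\Lambda=\frac12(H_1+\ii H_2)$ and $\Theta(\alpha)=\frac14(F^T-F)$.
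\end{theorem}

\begin{pf}
Equations \eqref{eq:PRd} say that $\Lambda=\frac12(H_1+\ii H_2)$. For this $\Lambda$, \eqref{eq:PRc} is (ii), and \eqref{eq:PRa} is (i) because $-2\ii\,\Lambda^\dagger\times\Lambda^T=H_1^T\times H_2^T$. By (ii) and \eqref{eq:triple1}, the last three terms of \eqref{eq:PRb} add up to
\[
\frac12\sum_{k=1}^2\bigl(H_k^TH_k-H_kH_k^TI\bigr)=-\frac12Q.
\]
Thus \eqref{eq:PRb} reads $F+\frac12Q=-2\Theta(\alpha)$. It has a real solution $\alpha$ exactly when its left side is antisymmetric, which is (iii). Taking antisymmetric parts gives $\Theta(\alpha)$.
\end{pf}

This is \cite[Theorem~1]{D12} with one sign corrected. Under (ii), condition (i) can be written as $F_0=\frac12(G_1+\ii G_2)(H_1+\ii H_2)^\dagger$. The arXiv version of \cite{D12} prints $G_1-\ii G_2$ in this formula. That matrix equals $2\ii\,\Theta(\Lambda^\#)$ and would make the right side zero.

\section{Preservation of the Commutation Relations}\label{sec:CCR}

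The proof follows the error in the whole product rule \eqref{eq:prod}. For test vectors $\phi,\psi$, define a scalar $c$, a vector $m(t)$ and a matrix $M(t)$ by
\[
c=\ip{\phi}{\psi},\quad m_j=\ip{\phi}{x_j\psi},\quad M_{jk}=\ip{x_j\phi}{x_k\psi},
\]
and put
\[
D=M-cI-\ii\,\Theta(m).
\]
Then \eqref{eq:prod} means that $D=0$ for all test vectors, and \eqref{eq:CCR} means that $D$ is symmetric for all test vectors.

\begin{lemma}\label{le:ode}
Let $x$ solve \eqref{eq:sys}, with $x_j(0)$ self-adjoint on $\C^2$, and let $A=F+w_1G_1+w_2G_2$. Then each $x_j(t)$ is a symmetric operator, and
\begin{equation}\label{eq:D}
\dot D=AD+DA^T+\Gamma(D)+R,
\end{equation}
where
\begin{align}
R={}&c(A+A^T)+F_0m^T+mF_0^T\nonumber\\
&+\ii\,\Theta\bigl(\tau(A+A^T)m-cF_0\bigr)\nonumber\\
&+\Gamma\bigl(cI+\ii\,\Theta(m)\bigr).\label{eq:R}
\end{align}
If $G_k=\Theta(g_k)$ for $k=1,2$, this expression is identically equal to
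\begin{equation}\label{eq:key}
R=cS+pm^T+mp^T+\ii\,\Theta\bigl(\tau(S)m-cp\bigr),
\end{equation}
where $S=F+F^T+Q$ and $p=F_0-g_1\times g_2$.
\end{lemma}

\begin{pf}
Formula \eqref{eq:ito} with $(X,Z)=(I,x_j)$ gives
\[
\dot m=cF_0+Am.
\]
The coefficients of \eqref{eq:sys} are real, so the choice $(x_j,I)$ gives the same equation for the numbers $\ip{x_j\phi}{\psi}$. The initial values also agree. Hence $\ip{x_j\phi}{\psi}=m_j$, that is, $x_j$ is symmetric. The choice $(x_j,x_k)$ now gives
\[
\dot M=F_0m^T+mF_0^T+AM+MA^T+\Gamma(M).
\]
Insert both equations into $\dot D=\dot M-\ii\,\Theta(\dot m)$ and substitute $M=D+cI+\ii\,\Theta(m)$. By Lemma~\ref{le:alg}(i), the result is \eqref{eq:D}--\eqref{eq:R}.

If $G_k=\Theta(g_k)$, then $A+A^T=F+F^T$. By Lemma~\ref{le:alg}(ii), the last term of \eqref{eq:R} is
\[
cQ-nm^T-mn^T+\ii\,\Theta\bigl(\tau(Q)m+cn\bigr),
\]
with $n=g_1\times g_2$. Adding the other terms gives \eqref{eq:key}.
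\end{pf}

The main theorem, \cite[Theorem~2]{D12}, can now be read off.

\begin{theorem}\label{th:main}
Let $x(0)$ be the vector of Pauli matrices, or any nonzero triple of self-adjoint operators on $\C^2$ satisfying \eqref{eq:CCR}. The solution of \eqref{eq:sys} satisfies \eqref{eq:CCR} for all $t\ge0$ if and only if
\begin{subequations}\label{eq:cond}
\begin{align}
G_1+G_1^T=G_2+G_2^T&=0,\label{eq:ca}\\
G_1G_2^T-G_2G_1^T-\Theta(F_0)&=0,\label{eq:cb}\\
F+F^T+G_1G_1^T+G_2G_2^T&=0.\label{eq:cc}
\end{align}
\end{subequations}
In that case the $x_j(t)$ extend to bounded self-adjoint operators, which satisfy the full product rule \eqref{eq:prod}.
\end{theorem}

\begin{pf}
The assumption on $x(0)$ gives $D(0)=0$. Condition \eqref{eq:ca} says that $G_k=\Theta(g_k)$ for some $g_k\in\R^3$. When it holds, \eqref{eq:cb} says that $p=0$, by Lemma~\ref{le:alg}(ii), and \eqref{eq:cc} says that $S=0$.

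Suppose that \eqref{eq:CCR} is preserved, so that $D(t)$ is symmetric. Given $s_1,s_2\in\R$, let $f=h$ equal $\frac12(s_1+\ii s_2)$ on $[0,1]$ and zero elsewhere. Then $w_k=s_k$ on $[0,1]$ for $k=1,2$. The right side of \eqref{eq:D} is continuous there, so $R(0)=\dot D(0)$, and this matrix is symmetric. As $u,u'$ vary, the pairs $(c,m(0))$ span $\C^4$, because $I,x_1(0),x_2(0),x_3(0)$ are linearly independent. Expression \eqref{eq:R} is linear in $(c,m)$. It is therefore symmetric for all $(c,m)\in\C^4$ and all $w_1,w_2\in\R$.

For $c=0$, the coefficient of $w_k$ in \eqref{eq:R} is $\ii\,\Theta(\tau(G_k+G_k^T)m)$. Being both symmetric and antisymmetric, it vanishes for every $m$. As $\tau$ is injective, \eqref{eq:ca} follows. Now \eqref{eq:key} applies. Its first three terms are symmetric and its last is antisymmetric, so $\tau(S)m=cp$ for all $c$ and $m$. Hence $S=0$ and $p=0$.

Conversely, suppose that \eqref{eq:cond} holds. Then $R=0$ by \eqref{eq:key}, for any test vectors. Thus \eqref{eq:D} is a homogeneous linear differential equation with locally bounded coefficients and zero initial value, and $D(t)=0$ for all $t$. In particular \eqref{eq:CCR} holds. The diagonal of $D=0$ reads $\ip{x_j\phi}{x_j\psi}=\ip{\phi}{\psi}$, so the symmetric operator $x_j(t)$ is isometric on a dense subspace. It therefore extends to a bounded self-adjoint operator, and $D=0$ becomes the operator identity \eqref{eq:prod}.
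\end{pf}

The symmetric part of $D$ cannot be left out of this argument, because it drives the antisymmetric part. For example, if $g_1,g_2$ are the first two standard basis vectors, then $\Gamma(D)_{12}-\Gamma(D)_{21}=2\ii D_{33}$. The evolution of $[x_1,x_2]$ thus depends on whether $x_3^2=I$.

The last result contains \cite[Theorem~3]{D12} together with its converse.

\begin{theorem}\label{th:link}
If \eqref{eq:sys}--\eqref{eq:out} is physically realizable, then \eqref{eq:cond} holds. Conversely, if \eqref{eq:cond} holds, exactly one choice of $H_1,H_2$ makes the system physically realizable.
\end{theorem}

\begin{pf}
Condition (ii) of Theorem~\ref{th:PR} can be solved for $H_1,H_2$ exactly when \eqref{eq:ca} holds. With $G_k=\Theta(g_k)$, its only solution is $H_1=-g_2^T$, $H_2=g_1^T$. Then $H_1^T\times H_2^T=g_1\times g_2$, so condition (i) is \eqref{eq:cb} by Lemma~\ref{le:alg}(ii). Condition (iii) is \eqref{eq:cc}.
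\end{pf}

\section{Conclusions}\label{sec:concl}

The criterion of \cite{D12} for a two-level bilinear QSDE to preserve the Pauli commutation relations was derived from one linear differential equation for a $3\times3$ matrix. Evaluating that equation at time zero gives necessity, and uniqueness of its solution gives sufficiency. The same conditions were shown to preserve the whole Pauli product rule, and to be equivalent to physical realizability with a uniquely determined output.

\end{document}
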